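# THE LAZY RADIUS: WHEN A DEEP NETWORK MUST LEAVE ITS LINEARISATION AND WHAT KEEPING UP WITH IT COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lazy training has a deadline that can be computed at initialisation. Anonymous (2027) forecast a loss curve from the rate measure of the initial tangent kernel, and prove that the forecast's inputs cannot bound how long linearisation lasts. We ask what one more number adds, the norm $\|w_0\|$ of the initial weights. We answer for networks homogeneous of degree $D\ge2$ in those weights, at any width. From zero initial outputs, the kernel can stay fixed until the forecast travel reaches $\|w_0\|/\sqrt{D(D-1)}$, and no longer. A small relative drift $\sigma$ enlarges this radius by at most a power $O(\sigma^2)$ of the training time, and that order is sharp.

The loss forecast can outlive the kernel, at a price we find exactly. If the forecast falls as $t^{-\beta}$ with $0<\beta<1$, a network that keeps up with it must multiply its kernel, in some direction, by
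$$K_*(D,\beta)=\frac{4\,\Gamma(2-\beta)^{1/\beta}}{1-\beta}\left(\frac{\Gamma(D(1-\beta)+\beta)}{\Gamma(D(1-\beta))}\right)^{2/\beta}.$$
Any factor above $\max\{K_*,1\}$ lets some network follow the forecast exactly and for ever. At $\beta=1/2$ the price is $\pi^3/8$ for two layers and $32/\pi$ for three. It grows as $D^2$.

## 1 INTRODUCTION

A network with multiplied layers has a limited capacity to imitate a linear model. Anonymous (2027) compute the linearised loss curve before training, a computation they call the *read*, and call the time for which a real run follows it the *horizon*. Their Theorem 1 shows that no function of the initial Jacobian, residual and step size bounds the horizon from above. Its proof rescales a network about its initial weights. For a homogeneous network with zero initial outputs, that rescaling amounts to enlarging the initial weights and shrinking an output multiplier. The read misses this change, but the weights' norm shows it. This suggests our question: given the read and that norm, how long can a network imitate its linearisation?

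**Setting and terms.** A network maps parameters $\theta=(w,z)$ to its outputs $f\in\mathbb R^m$ on $n$ examples, scaled by $1/\sqrt n$. It has *degree* $D$, an integer at least $2$, if $f(cw,z)=c^Df(w,z)$ for all $c>0$. No homogeneity in $z$ is assumed. Any $D$ layers of a bias-free ReLU network can serve as $w$. So can a transformer's final normalisation parameters together with an untied, bias-free readout, with $D=2$.

Let $r=y-f$, $L=\frac12\|r\|^2$ and $\bar w=(w,0)$, and let $J$ be the Jacobian and $G=JJ^\top$ the kernel. A *run* of gradient flow satisfies, for almost every $t$,
$$\dot\theta=J^\top r,\qquad \dot f=J\dot\theta,\qquad J\bar w=Df. \tag{1}$$
The last equation is Euler's identity, and holds at $t=0$ too. Our bounds use only (1), so they also cover ReLU networks under subgradient flow (Davis et al., 2020; Lyu & Li, 2020).

We allow $m=\infty$, with outputs and parameters in Hilbert spaces, so that a power law can last for ever. The initial kernel $G_0$ is bounded and has an orthonormal eigenbasis $v_i$ with eigenvalues $\lambda_i>0$, null modes being discarded. The *rate measure* $\rho$ puts weight $a_i=\langle r_0,v_i\rangle^2$ at $\lambda_i$, and $r_0\ne0$. The *forecast* is $\hat f(t)=y-e^{-tG_0}r_0$, with loss $\hat L$. We write $\|g\|_*=\|G_0^{-1/2}g\|$. On an interval of time, the *relative drift* is at most $\sigma$ if $(1-\sigma)G_0\preceq G\preceq(1+\sigma)G_0$, and the *growth* is at most $K$ if $G\preceq KG_0$.

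**Contributions. A deadline for the kernel** (§2, §3). On any data, the read and the initial weights give the exact longest time for which a network of degree $D$ can keep its kernel. The bound survives small drift, including drift that rotates the eigenvectors.

**The price of keeping up** (§4). Under a power law, the least kernel growth compatible with following the forecast loss is $K_*$. With less growth, every network falls behind by a time of order $\|w_0\|^{2/(1-\beta)}$. With more, some network never does.

**Related work.** Lazy training theory gives sufficient conditions for a kernel to stay put (Chizat et al., 2019; Lee et al., 2019). Boix-Adserà & Littwin (2023) show such a condition to be tight by exhibiting one model that leaves. Our bounds run the other way and apply to every model in the class.

Kernel motion has been proved for random networks under $\mu$P (Yang & Hu, 2021), at depth proportional to width (Hanin & Nica, 2020), and at cross-entropy as time diverges (Yu et al., 2025). The closest work is Bordelon et al. (2025), whose solvable model has a diverging kernel when $\beta<1$. Watanabe et al. (2026) study such tasks in deep linear networks. We know of no earlier bound at squared error that is independent of the architecture and of the law of the initialisation.

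Several tools are borrowed. The derivative of the weight norm is from Du et al. (2018), and Lyu & Li (2020) combine it with Euler's identity to study margins. Kunin et al. (2023) use homogeneity in part of the weights. The weighted estimate in App. A.2 is an elementary form of maximal regularity (Auscher & Axelsson, 2009). At $D=1$, the variational problem of Lemma 4 is, after a change of variable, the one behind the extension of Caffarelli & Silvestre (2007).

## 2 The lazy radius

Put $N=\|w\|^2$ and $U=\|f\|_*^2$. By (1),
$$\dot N=2D\langle f,r\rangle,\qquad -\dot L=\|\dot\theta\|^2. \tag{2}$$
Growth at most $K$ means $\|Ja\|_*^2\le K\|a\|^2$ for every parameter direction $a$. On the plane spanned by $\bar w$ and $\dot\theta$, equation (1) gives $J$ explicitly, and the condition there is
$$\mathcal S:=\begin{pmatrix}KN-D^2U&\frac12(K\dot N-D\dot U)\\[2pt] \frac12(K\dot N-D\dot U)&-K\dot L-\|\dot f\|_*^2\end{pmatrix}\succeq0. \tag{3}$$

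While $G=G_0$ we have $\dot U=2\langle f,r\rangle$, so $N-DU$ is conserved. The first entry of (3) requires $N\ge D^2U$. Each unit of $U$ thus adds $D$ units to $N$ and requires $D^2$, and the initial weights must cover the difference:
$$U\le P_*^2:=\frac{\|w_0\|^2-D\|f_0\|_*^2}{D(D-1)}. \tag{4}$$
We call $P_*$ the *lazy radius*. At $t=0$, (4) gives $\|f_0\|_*\le P_*$.

Euler's identity also forces $G\succeq D^2ff^\top/N$. Up to regularity, this is all that homogeneity forces.

**Lemma 1** (Realisation, proved in App. A.1)**.** *Let $f(t)$ be a smooth path, $r=y-f$, and suppose $N=N_0+2D\int_0^t\langle f,r\rangle$ stays positive. Let $B(t)$ be a smooth family of bounded operators with $B^\top r\ne0$, and suppose that $G=D^2ff^\top/N+BB^\top$ satisfies $Gr=\dot f$. Then some smooth network of degree $D$ with $\|w_0\|^2=N_0$ has a run with outputs $f(t)$ and kernel $G(t)$.*

## 3 Reading the deadline

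Let $P(t)=\|\hat f(t)\|_*$. The *deadline* is the first time $P$ exceeds $P_*$. When $f_0=0$, $P$ is the distance the linearised weights travel, which the rate measure determines (Anonymous, 2027, Lemma 2):
$$T(t)^2:=\|\hat f(t)-f_0\|_*^2=\int\frac{(1-e^{-t\lambda})^2}{\lambda}\,d\rho(\lambda).$$
The deadline is then finite exactly when $\|y\|_*>P_*$. For general $f_0$ we have $P\ge T-P_*$, so it has passed once $T>2\|w_0\|/\sqrt{D(D-1)}$.

**Theorem 2** (The kernel's deadline, proved in App. A.2)**.**

*(i) If a run of degree $D$ has $G=G_0$ on $[0,t]$, then $P\le P_*$ there. Conversely, if $P<P_*$ on $[0,t]$, some network of degree $D$ with the same $G_0$, $f_0$, $y$ and $\|w_0\|$ has $G=G_0$ there.*

*(ii) If a run of degree $D$ has relative drift at most $\sigma\le1/20$ on $[0,t]$, then*
$$P(t)\le P_*\exp\big(16\,\sigma\sqrt\ell+280\,\sigma^2\ell\big),\qquad \ell=1+\log^+(\lambda_{\max}t).$$

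*(iii) There is an absolute $c>0$ with the following property. For every $\sigma\in(0,1/20]$, some run of degree $D$ with $m=\infty$ has relative drift at most $\sigma$ for all time, while $P(t)\ge c\,t^{c\sigma^2/D^2}$ for $t\ge1$.*

At a step size proportional to $1/\lambda_{\max}$, the product $\lambda_{\max}t$ counts steps. If the forecast reaches twice the radius at step $k$, the drift is by then at least of order $1/\sqrt{\log k}$.

## 4 Keeping up with the forecast, and its price

### 4.1 THE LEAST KERNEL GROWTH IS A RATIO OF GAMMA FUNCTIONS

Past the deadline the kernel has moved, but the loss may still follow its forecast.

**Theorem 3** (The price of keeping up, proved in App. A.4)**.** *Let $f_0=0$, and let $\rho([0,\lambda])/\lambda^\beta$ have a finite positive limit as $\lambda\to0$, where $0<\beta<1$.*

*(i) Let $K,\tau\ge1$ satisfy $K\tau^{1/\beta}<K_*(D,\beta)$. If a run of degree $D$ has growth at most $K$ and $L\le\tau\hat L$ on $[0,t_1]$, then*
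$$t_1\le C\,(1+\|w_0\|)^{2/(1-\beta)},$$
*where $C$ depends only on $\rho$, $D$, $K$ and $\tau$.*

*(ii) Let $K>\max\{K_*(D,\beta),1\}$. For every sufficiently large value of $\|w_0\|$, some network of degree $D$ with this $G_0$, $f_0$ and $y$ has growth at most $K$ and $L=\hat L$ for all time.*

The power of $\|w_0\|$ in (i) is attained, by Theorem 2(i) and $T(t)^2\asymp t^{1-\beta}$. Part (ii) strengthens the impossibility result of Anonymous (2027): a horizon dated on the loss alone has no finite bound even when the degree and the weight norm are known.

Table 1: The price $K_*(D,\beta)$ rises with depth and, over this range, with the difficulty of the task.

| $D$ | $\beta\to0$ | $\beta=1/4$ | $\beta=1/2$ | $\beta=3/4$ |
|---|---|---|---|---|
| 2 | 6.10 | 5.09 | 3.88 | 2.35 |
| 3 | 16.6 | 13.7 | 10.2 | 5.91 |
| 4 | 32.3 | 26.5 | 19.6 | 11.2 |
| 8 | 148 | 121 | 88.7 | 49.8 |

The price increases with $D$ and is asymptotic to $4(1-\beta)\Gamma(2-\beta)^{1/\beta}D^2$. Each allowance $K>1$ therefore has a critical depth, where $K_*=K$. Within that allowance, a shallower network can follow the forecast for ever and a deeper one cannot.

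### 4.2 A SHARP INEQUALITY GIVES THE CONSTANT

Theorem 2 uses one entry of (3), and Theorem 3 uses the whole matrix. Put $\gamma=1-\beta$, $\mu=D(D-1)\gamma^2$ and $Z=KN-DU$. Then $\mathcal S_{11}=Z-D(D-1)U$ and $\mathcal S_{12}=\dot Z/2$, so $0\le Z\le KN$. As in the proof of Hardy's inequality, we test (3) on a vector that produces a total derivative. The vector $(-\gamma/t,1)$ gives, after multiplication by $t^\beta$,
$$t^\beta\|\dot f\|_*^2+\mu\,t^{\beta-2}\|f\|_*^2\le-Kt^\beta\dot L-\gamma\frac{d}{dt}\big(t^{-\gamma}Z\big). \tag{5}$$
The term in $\mu$ vanishes for a linear model, and it carries the effect of depth. The left side splits over the modes of $G_0$, which leaves a problem in one variable. For a *profile* $\phi$, a locally absolutely continuous function on $(0,\infty)$, define
$$\mathsf E=\int_0^\infty x^\beta\phi'^2\,dx,\qquad \mathsf U=\int_0^\infty x^{\beta-2}\phi^2\,dx,\qquad \mathsf L=\int_0^\infty x^{\beta-1}(1-\phi)^2\,dx.$$
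The forecast's profile $\phi_0=1-e^{-x}$ has $\mathsf L_0=2^{-\beta}\Gamma(\beta)$ and $\mathsf E_0=\beta\mathsf L_0/2$.

**Lemma 4** (One mode, proved in App. A.3)**.** *Every profile satisfies*
$$\frac2{K_*}(\mathsf E+\mu\mathsf U)+\gamma\mathsf L\ge\mathsf L_0. \tag{6}$$
*Among smooth profiles that vanish near $0$, equal $1$ near $\infty$ and have $\mathsf L=\mathsf L_0$, the infimum of $\mathsf E+\mu\mathsf U$ is $K_*\mathsf E_0$.*

## 5 Consequences

**Lazy training needs large weights.**

**Corollary 5.** *Let $m<\infty$ and $f_0=0$, and let the relative drift be at most $\sigma\le1/20$ until time $1/\lambda_{\min}$. With $\ell=1+\log(\lambda_{\max}/\lambda_{\min})$,*
$$\|w_0\|^2\ge0.39\,D(D-1)\,e^{-32\sigma\sqrt\ell-560\sigma^2\ell}\;y^\top G_0^{-1}y.$$

*Proof.* At that time $P^2\ge(1-1/e)^2\,y^\top G_0^{-1}y$. Apply Theorem 2(ii). □

Arora et al. (2019) use $y^\top G_0^{-1}y$ to bound generalisation, and here it bounds width from below. In tangent-kernel parameterisation, the first and last layers of a scalar-output ReLU network of width $p$ on $d$ inputs have squared norm about $(d+1)p$. A drift below a small multiple of $1/\sqrt\ell$ therefore needs $p\gtrsim y^\top G_0^{-1}y/d$.

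**Parameterisation.** Rescaling the layers absorbs per-layer learning rates $\eta_j$, after which $\|w_0\|^2=\sum_j\|w_j\|^2/\eta_j$. Take a transformer's final gain and readout. Under $\mu$P the gain has entries of order $1$ and rate of order $p$, and the readout has entries and rate of order $1/p$. The radius then stays bounded as the width grows. Under standard parameterisation the gain alone gives $\|w_0\|^2\ge p$. This ordering agrees with the horizons Anonymous (2027) measure.

**Target scale.** With $f_0=0$, multiplying the targets by $c$ multiplies $P$ by $c$ and leaves $P_*$ unchanged. Larger targets bring the deadline forward, as they do the measured horizon.

## 6 Conclusion

The rate measure forecasts how far the weights travel, and the initial norm limits how far a homogeneous network can travel on a fixed kernel. Together they give an exact worst-case deadline for lazy training. A loss curve that keeps following a slow power-law forecast long after that deadline implies that the kernel has grown, by a factor approaching at least $K_*(D,\beta)$. App. B states the limits of these claims.

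## A THE NUMBERED RESULTS, PROVED

### A.1 LEMMA 1

Use parameters $w\in\mathbb R^D$ and $z=(\vartheta,\zeta)$, with $\vartheta$ a scalar, and the network
$$F(w,\vartheta,\zeta)=w_1\cdots w_D\,\big(g(\vartheta)+H(\vartheta)\zeta\big).$$
Put $\Pi=(N/D)^{D/2}$ and $\nu=B^\top r/\|B^\top r\|$. Consider the path
$$w_j=\sqrt{N/D},\qquad \vartheta=\int_0^t\|B^\top r\|,\qquad\zeta=0.$$
Since $\dot\vartheta>0$, we may define $g(\vartheta(t))=f/\Pi$ and $H(\vartheta(t))=B(I-\nu\nu^\top)/\Pi$, and extend both smoothly to an open interval.

Along the path $F=f$ and $\dot\Pi/\Pi=D^2\langle f,r\rangle/N$. Using $Gr=\dot f$,
$$\partial_{w_j}F=\frac f{w_j},\qquad\partial_\vartheta F=\frac{\dot f-f\dot\Pi/\Pi}{\dot\vartheta}=B\nu,\qquad\partial_\zeta F=B(I-\nu\nu^\top).$$
Their transposes send $r$ to $\langle f,r\rangle/w_j$, $\|B^\top r\|$ and $0$. These equal $\dot w_j$, $\dot\vartheta$ and $\dot\zeta$, so the path is the gradient flow. Their outer products sum to $D^2ff^\top/N+BB^\top$. □

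### A.2 THEOREM 2

Write $u=G_0^{-1/2}f$ and $\xi=G_0^{1/2}r$, with hats for the forecast.

**(i)** The first claim is (4). For the converse take $f=\hat f$. Then $N-D^2U=D(D-1)(P_*^2-P^2)>0$, and Lemma 1 applies with $B=G_0^{1/2}(I-D^2uu^\top/N)^{1/2}$.

**(ii)** By (i) we may assume $\sigma>0$. Write $G=G_0^{1/2}AG_0^{1/2}$, so that $\|A-I\|\le\sigma$. Then $\dot u=\xi+\delta$ with $\delta=(A-I)\xi$. Let $\Lambda(s)=\int_0^s\|\xi\|$.

*The norm is bounded by the path length.* The quantity $Q=N-DU$ has $Q(0)=D(D-1)P_*^2$ and $\dot Q=-2D\langle u,\delta\rangle$. The first entry of (3), at $K=1+\sigma$, gives
$$Q\ge\kappa^2U,\qquad\kappa^2=\frac{D(D-1-\sigma)}{1+\sigma}.$$
Hence $\dot Q\le2D\sigma\|\xi\|\sqrt Q/\kappa$, and integrating gives $\|u\|\le\sqrt{Q(0)}/\kappa+D\sigma\Lambda/\kappa^2$.

The error $\Delta=u-\hat u$ satisfies
$$\xi=\hat\xi-G_0\Delta,\qquad\dot\Delta=-G_0\Delta+\delta,\qquad\Delta(0)=0,$$
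so $\|\Delta\|\le\sigma\Lambda$. Adding the two bounds,
$$P\le\sqrt{\frac{1+\sigma}{1-\sigma}}\,P_*+\frac{D\sigma\Lambda}{D-1-\sigma}\le Y:=e^{2\sigma}P_*+3\sigma\Lambda.$$
In particular $T\le P+P_*\le2Y$.

*A weighted energy is bounded by the norm.* Put $s_0=\min\{t,1/\lambda_{\max}\}$ and $\omega(s)=\max\{s,s_0\}$, so that $\int_0^tds/\omega=\ell$. Fix $b\in[s_0,t]$ and let $\mathcal I=\int_0^b\omega\|\xi\|^2$.

For the forecast, $\|\hat\xi(s)\|^2=\int\lambda e^{-2\lambda s}d\rho$. The inequality $\lambda s\le e^{\lambda s}-1$ gives $\int_0^bs\|\hat\xi\|^2\le T(b)^2/2$. The inequality $1-e^{-\lambda s_0}\ge(1-1/e)\lambda s_0$ gives
$$\int_0^{s_0}(s_0-s)\|\hat\xi\|^2\le\frac{s_0^2}2\int\lambda\,d\rho\le1.26\,T(s_0)^2.$$
Together these give $\int_0^b\omega\|\hat\xi\|^2\le2T(b)^2$.

For the error, pair its equation with $\Delta$ and then with $G_0\Delta$:
$$\int_0^b\langle\Delta,G_0\Delta\rangle\le\int_0^b\|\Delta\|\|\delta\|\le\tfrac12\sigma^2\Lambda(b)^2,\qquad\frac d{ds}\langle\Delta,G_0\Delta\rangle\le\|\delta\|^2-\|G_0\Delta\|^2.$$
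Multiply the second inequality by $\omega$ and integrate by parts. Since $0\le\omega'\le1$,
$$\int_0^b\omega\|G_0\Delta\|^2\le\sigma^2\mathcal I+\tfrac12\sigma^2\Lambda(b)^2.$$
The triangle inequality now gives $(1-\sigma)\sqrt{\mathcal I}\le\sqrt2\,T(b)+\sigma\Lambda(b)/\sqrt2$. As $T\le2Y$ and $\sigma\Lambda\le Y/3$, we get $\sqrt{\mathcal I}\le\frac{10}3Y(b)$.

*Iteration.* If $\int_a^bds/\omega=h$, Cauchy–Schwarz gives
$$Y(b)-Y(a)\le3\sigma\sqrt{h\mathcal I}\le10\sigma\sqrt h\,Y(b).$$
Cut $[0,t]$ into consecutive intervals with $h=1/(400\sigma^2)\ge1$, the last possibly shorter. Every right endpoint is at least $s_0$. There are at most $400\sigma^2\ell$ full intervals, and $Y$ at most doubles on each. On a shorter one it grows by at most $(1-10\sigma\sqrt h)^{-1}\le e^{14\sigma\sqrt\ell}$. Since $Y(0)=e^{2\sigma}P_*$ and $400\log2<280$, the claim follows.

**(iii)** Below, $c$ and $C$ denote absolute constants. Take $f_0=0$, $\lambda_i=2^{-i}$ and $a_i=\lambda_i^\beta$ for $i\ge0$, with $\gamma=1-\beta$ small. Fix a smooth $\chi\ge0$ that vanishes on $[0,\frac12]$ and equals $1/x$ for $x\ge1$. Set
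$$f(t)=\phi(tG_0)y,\qquad\phi(x)=1-e^{-x}-b\chi(x),\qquad x_i=t\lambda_i.$$
For small $b>0$ we have $0\le\phi\le\min\{1,x\}$, and $\phi\ge\frac12$ on $[1,\infty)$.

The vector $\delta=\dot u-\xi$ vanishes for $t\le\frac12$. For later $t$ some $x_i$ lies in $[\frac12,1]$, so $\|\xi\|^2\ge ct^{-1-\beta}$, while
$$\|\delta\|^2=b^2t^{-1-\beta}\sum_ix_i^{1+\beta}\big(\chi(x_i)+\chi'(x_i)\big)^2\le Cb^2t^{-1-\beta}/\gamma.$$
Powell's symmetric secant update
$$A=I+\frac{\delta\xi^\top+\xi\delta^\top}{\|\xi\|^2}-\frac{\langle\delta,\xi\rangle\,\xi\xi^\top}{\|\xi\|^4}$$
therefore satisfies $A\xi=\dot u$, $A(0)=I$ and $\|A-I\|\le Cb/\sqrt\gamma$.

Next, $U=t^\gamma\sum_ix_i^{-\gamma}\phi(x_i)^2\le Ct^\gamma/\gamma$. The product $\langle f,r\rangle$ is nonnegative, and for large $t$
$$\langle f,r\rangle\ge\tfrac b2\,t^{-\beta}\sum_{x_i\ge1}x_i^{-\gamma}\ge cb\,t^{-\beta}/\gamma.$$
So $N\ge cDb\,t^\gamma/\gamma^2$ for large $t$.

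Take $b$ to be a large absolute multiple of $D\gamma$, and then $\gamma$ a small absolute multiple of $\sigma^2/D^2$. Then $\|A-I\|\le\sigma$, and $N\ge2D^2U$ for large $t$. A large $N_0$ makes the latter hold for all $t$. Lemma 1 with $B=G_0^{1/2}(A-D^2uu^\top/N)^{1/2}$ supplies the network. Finally, the mode with $x_i\in[\frac12,1]$ gives $P(t)^2\ge ct^\gamma$. □

### A.3 LEMMA 4

We first minimise $\mathsf E+\mu\mathsf U+\mathsf L$. Put $q=D\gamma$ and
$$M(z)=\frac{\Gamma(q+\beta)}{\Gamma(q)}\,\frac{\Gamma(q+z)}{\Gamma(q+\beta-z)}\,\frac\pi{\sin\pi z}.$$
In the strip $-\gamma\le\operatorname{Re}z<1$ its only pole is at $0$, with residue $1$. By Stirling's formula it decays exponentially along vertical lines. The recurrence of $\Gamma$ gives $M(z+1)=(z^2+\gamma z-\mu)M(z)$. Define
$$\psi(x)=\frac1{2\pi i}\int_{\operatorname{Re}z=\beta}M(z)x^{-z}dz,\qquad\phi_*=1-\psi=-\frac1{2\pi i}\int_{\operatorname{Re}z=-\gamma}M(z)x^{-z}dz,$$
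where the last equality is the residue theorem. Thus $\phi_*$ and $x\phi_*'$ are $O(x^\gamma)$ at $0$. Moving the first contour shows that $\psi$ and $x\psi'$ are $O(x^{-s})$ at $\infty$ for each $s<1$. So $\mathsf E$, $\mathsf U$ and $\mathsf L$ are finite at $\phi_*$.

The operator $\phi\mapsto-(x^\beta\phi')'+\mu x^{\beta-2}\phi$ sends $x^{-z}$ to $(\mu-z^2-\gamma z)x^{\beta-2-z}$. The recurrence for $M$ therefore gives
$$-(x^\beta\phi_*')'+\mu x^{\beta-2}\phi_*=x^{\beta-1}\psi. \tag{7}$$
Multiply by $\phi_*$ and integrate. The boundary terms vanish, so $\mathsf E+\mu\mathsf U=\int x^{\beta-1}\phi_*\psi$. By Mellin inversion, the value of the functional at $\phi_*$ is
$$V=\int_0^\infty x^{\beta-1}\psi\,dx=M(\beta)=\Gamma(\beta)\Gamma(1-\beta)\frac{\Gamma(q+\beta)^2}{\Gamma(q)^2}.$$

Any profile of finite value is $\phi_*+h$ with
$$[h]^2:=\int_0^\infty\Big(x^\beta h'^2+(\mu x^{\beta-2}+x^{\beta-1})h^2\Big)dx<\infty.$$
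Smooth compactly supported functions are dense in this norm, by cutoffs $\chi$ with $|x\chi'|\le1$ and mollification. By (7) the cross term vanishes on them, and hence on every $h$. The value at $\phi_*+h$ is therefore $V+[h]^2$, and $V$ is the minimum.

Replacing $\phi(x)$ by $\phi(x/a)$ multiplies $\mathsf E+\mu\mathsf U$ by $a^{-\gamma}$ and $\mathsf L$ by $a^\beta$. Stationarity at $a=1$ gives $\mathsf L(\phi_*)=\gamma V$. Dilation also gives, for every profile and every $a>0$,
$$a(\mathsf E+\mu\mathsf U)+\mathsf L\ge a^\beta V,$$
with equality at $\phi_*(\cdot/a)$. Choose $a$ with $a^\beta\gamma V=\mathsf L_0$. The formula for $V$ gives $2/(\gamma a)=K_*$, and multiplying the last display by $\gamma$ gives (6).

The extremal profile has $\mathsf L=\mathsf L_0$, and so $\mathsf E+\mu\mathsf U=K_*\mathsf E_0$. By density, it is a limit of smooth profiles equal to $0$ near $0$ and to $1$ near $\infty$. Dilations tending to the identity restore $\mathsf L=\mathsf L_0$ along this sequence. □

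### A.4 THEOREM 3

Replacing $f(\theta)$ by $cf(\theta/c)$ and $y$ by $cy$ preserves the kernel and the degree. We may therefore assume $\rho([0,\lambda])\sim\lambda^\beta/\beta$. Let $h\in C^1[0,\infty)$ vanish at infinity, with $\int|h'|x^\beta dx<\infty$. Dominated convergence gives, as $t\to\infty$,
$$t^\beta\int h(t\lambda)\,d\rho=-\int_0^\infty h'(x)\,t^\beta\rho([0,x/t])\,dx\longrightarrow\int_0^\infty h(x)x^{\beta-1}dx. \tag{8}$$
In particular $2\hat L\sim\mathsf L_0t^{-\beta}$ and $-d\hat L/dt\sim\mathsf E_0t^{-1-\beta}$.

**(i)** Implied constants depend only on $\rho$, $D$, $K$ and $\tau$. Choose $\epsilon>0$ with $(1-\epsilon)(K_*/K)^\beta>(1+\epsilon)\tau$. Choose $t_\epsilon\ge1$ so that, for $t\ge t_\epsilon$,
$$2\hat L(t)\le(1+\epsilon)\mathsf L_0t^{-\beta},\qquad\rho([0,1/t])\ge(1-\epsilon)t^{-\beta}/\beta.$$
Put $t_0=\max\{t_\epsilon,\|w_0\|^{2/\gamma}\}$, and assume $t_1>t_0$. It suffices to show $\log(t_1/t_0)=O(1)$.

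*The energy of the run.* We have $L(s)=O(s^{-\beta})$ on $(0,t_1]$. By (2) and Cauchy–Schwarz, the parameters move at most $\sqrt{sL(s)}=O(s^{\gamma/2})$ during $[s,2s]$. Summing over dyadic intervals gives $N(t_0)=O(t_0^\gamma)$, and (3) then gives $U(t_0)=O(t_0^\gamma)$. Integrate (5), with an integration by parts in the loss term, and use $0\le Z\le KN$:
$$\frac2K\int_{t_0}^{t_1}\big(t^\beta\|\dot f\|_*^2+\mu t^{\beta-2}\|f\|_*^2\big)dt\le\beta\int_{t_0}^{t_1}t^{\beta-1}\|r\|^2dt+O(1). \tag{9}$$

*Extension to all times.* Let $W$ be the set of modes with $a_i>0$ and $1/t_1<\lambda_i\le1/t_0$. Let $g(t)$ and $y_W$ be the projections of $f(t)$ and $y$ on them, for $t\in[t_0,t_1]$. Extend $g$ linearly to $g(0)=0$, linearly to $g(2t_1)=y_W$, and by a constant afterwards.

At the left end,
$$\|g(t_0)\|_*^2=O(t_0^\gamma),\qquad\|y_W\|^2+\|y_W-g(t_0)\|^2=O(t_0^{-\beta}).$$
At the right end $\|y_W-g(t_1)\|^2=O(t_1^{-\beta})$. Since $\lambda_i>1/t_1$ on $W$ and $\rho([0,\lambda])=O(\lambda^\beta)$, also
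$$\|y_W-g(t_1)\|_*^2+\|y_W\|_*^2=O(t_1^\gamma).$$
The two extensions therefore contribute $O(1)$ to
$$\mathcal J=\int_0^\infty\Big[\frac2K\big(t^\beta\|\dot g\|_*^2+\mu t^{\beta-2}\|g\|_*^2\big)+\gamma t^{\beta-1}\|y_W-g\|^2\Big]dt.$$
By (9) and $\beta+\gamma=1$,
$$\mathcal J\le\int_{t_0}^{t_1}t^{\beta-1}\|r\|^2dt+O(1)\le(1+\epsilon)\tau\mathsf L_0\log\frac{t_1}{t_0}+O(1).$$

*The cost of each mode.* For $i\in W$, define a profile by $\phi(K\lambda_it/K_*)=\langle g(t),v_i\rangle/\langle y,v_i\rangle$. After this change of variable, (6) says that mode $i$ contributes at least $a_i\mathsf L_0(K\lambda_i/K_*)^{-\beta}$ to $\mathcal J$. Integration by parts gives $\sum_Wa_i\lambda_i^{-\beta}\ge(1-\epsilon)\log(t_1/t_0)-O(1)$. Hence
$$\mathcal J\ge(1-\epsilon)(K_*/K)^\beta\,\mathsf L_0\log\frac{t_1}{t_0}-O(1).$$
By the choice of $\epsilon$, the two bounds on $\mathcal J$ force $\log(t_1/t_0)=O(1)$.

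**(ii)** We build a path with loss $\hat L$ on which $\mathcal S$ is positive definite, and then realise it.

*The profile.* Put $\mathsf C=\int_0^\infty x^{\beta-1}\phi(1-\phi)\,dx$ and
$$\mathcal S_\infty(\phi)=\begin{pmatrix}2DK\mathsf C/\gamma-D^2\mathsf U&DK\mathsf C-\frac12D\gamma\mathsf U\\[2pt] DK\mathsf C-\frac12D\gamma\mathsf U&K\mathsf E_0-\mathsf E\end{pmatrix}.$$
Lemma 4 gives a smooth $\phi$, equal to $0$ near $0$ and to $1$ near $\infty$, with $\mathsf L=\mathsf L_0$ and $\mathsf E+\mu\mathsf U<K\mathsf E_0$. Suppose for a moment that $2K\mathsf C=(2D-1)\gamma\mathsf U$. Then the first entry of $\mathcal S_\infty$ is $D(D-1)\mathsf U>0$, and its determinant is
$$D(D-1)\mathsf U\,(K\mathsf E_0-\mathsf E-\mu\mathsf U)>0.$$

We can approach that value of $\mathsf C$ at no cost. Take $\chi\in C_c^\infty(1,2)$ with $\int\chi x^{\beta-1}dx=1$, and subtract $bX^{-\beta}\chi(x/X)$ from $\phi$, for any real $b$. As $X\to\infty$, this changes $\mathsf C$ by $b+o(1)$ and changes $\mathsf E$, $\mathsf U$ and $\mathsf L$ by $o(1)$. After a dilation close to the identity, we obtain a smooth $\phi_1$, equal to $0$ near $0$ and to $1$ near $\infty$, with $\mathsf L(\phi_1)=\mathsf L_0$ and $\mathcal S_\infty(\phi_1)\succ0$.

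*The path.* Let $\phi_\alpha=(1-\alpha)\phi_0+\alpha\phi_1$ for $\alpha\in[0,1]$. By convexity, and because $K>1$,
$$0<\mathsf L(\phi_\alpha)\le\mathsf L_0,\qquad\mathsf E(\phi_\alpha)\le\max\{\mathsf E_0,\mathsf E(\phi_1)\}<K\mathsf E_0.$$
Take a smooth $\alpha(s)\in[0,1]$ that vanishes for $s\le s_1$, equals $1$ for large $s$, and has $|s\alpha'|\le\epsilon$. Put $\Phi(s)=\phi_{\alpha(s)}(sG_0)y$. By (8), for $s\ge s_1$,
$$s^\beta\|y-\Phi\|^2\approx\mathsf L(\phi_\alpha),\qquad s^{1+\beta}\langle y-\Phi,\Phi'\rangle\approx\tfrac\beta2\mathsf L(\phi_\alpha),\qquad s^{1+\beta}\|\Phi'\|_*^2\approx\mathsf E(\phi_\alpha).$$
Here $\approx$ means an error that tends to zero, uniformly in $s$, as $s_1\to\infty$ and $\epsilon\to0$.

For large $s_1$ and small $\epsilon$, the loss of $\Phi$ thus has negative derivative everywhere and tends to zero. So there is a smooth change of time $s(t)$ for which $f(t)=\Phi(s(t))$ has loss exactly $\hat L(t)$. For $t\le s_1$ we have $f=\hat f$. For $t\ge s_1$, matching the losses and their logarithmic derivatives gives
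$$s/t\approx\big(\mathsf L(\phi_\alpha)/\mathsf L_0\big)^{1/\beta}\le1,\qquad t\dot s/s\approx1,\qquad t^{1+\beta}\|\dot f\|_*^2\approx(s/t)^\gamma\,\mathsf E(\phi_\alpha).$$
We can therefore fix $s_1$ and $\epsilon$ so that $\mathcal S_{22}>0$ for $t\ge s_1$. For $t\le s_1$ this entry equals $-(K-1)\dot L>0$.

Define $N$ as in Lemma 1, at first with $N_0=0$. As $t\to\infty$ we have $\alpha=1$, $s/t\to1$ and $\dot s\to1$. With all functionals taken at $\phi_1$, (8) gives
$$t^\beta\dot N\to2D\mathsf C,\qquad t^\beta\dot U\to\gamma\mathsf U,\qquad t^{1+\beta}\|\dot f\|_*^2\to\mathsf E.$$
So $\mathcal S$, multiplied on both sides by $\operatorname{diag}(t^{-\gamma/2},t^{(1+\beta)/2})$, tends to $\mathcal S_\infty(\phi_1)$. It is positive definite for large $t$. Raising $N_0$ changes only $\mathcal S_{11}$, and $\mathcal S_{22}>0$ everywhere. By compactness, $\mathcal S\succ0$ for all $t\ge0$ once $N_0$ is large.

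*The network.* Since $\mathcal S\succ0$, we have $N>0$ and $-N\dot L>\dot N^2/4$. The vector $v=\dot f-D^2\langle f,r\rangle f/N$ therefore satisfies
$$\langle v,r\rangle=-\dot L-\dot N^2/(4N)>0.$$
Lemma 1 applies with the single column $B_1=v/\sqrt{\langle v,r\rangle}$. The Jacobian of that network vanishes on the orthogonal complement of $\operatorname{span}\{\bar w,\dot\theta\}$. On that span, $\mathcal S\succ0$ says $\|Ja\|_*^2\le K\|a\|^2$. Its kernel $G_1$ thus satisfies $G_1\preceq KG_0$.

It remains to make the kernel start at $G_0$. Near $t=0$ the path is the forecast, so $B_0=G_0^{1/2}(I-D^2uu^\top/N)^{1/2}$ is also admissible there, with kernel $G_0$. Let $\varphi(t)$ rise smoothly from $0$ to $\pi/2$ within that initial interval and then stay constant. Apply Lemma 1 with $B=(B_0\cos\varphi,\;B_1\sin\varphi)$. The kernel $G_0\cos^2\varphi+G_1\sin^2\varphi$ starts at $G_0$ and never exceeds $KG_0$, and the loss is $\hat L$. □

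## B THE BOUNDARY OF EACH CLAIM

**Dynamics.** The results are for gradient flow at squared error. We do not treat finite steps or minibatches.

**Measures of departure.** Drift and growth are relative, in the Loewner order. They can be large while the Frobenius drift of Anonymous (2027) is small. The tolerance in Theorem 3(i) is on the level of the loss rather than its rate. The numerical constants of Theorem 2(ii) are not optimised.

**Sharpness.** The bounds hold for every network of degree $D$, and sharpness is over that class. The networks that attain them are $D$ scalar gains on a smooth backbone built for the purpose. In Theorem 3(ii) the kernel also shrinks in most directions. A particular architecture may leave its linearisation much earlier.

**Data.** Theorem 2(i) and (ii) hold on every data set, but the deadline is infinite when the forecast stays inside the radius. The proof of Theorem 3(i) uses no mode below $1/t_1$, so it also applies to the finite problem obtained by deleting those modes. We ran no experiments, and the comparisons with measured horizons in §5 are qualitative.
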